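\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily For most orderings, periodic projections in $\RR^d$\\
are nearly optimal regardless of the number of sets}
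\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The limit cycles of periodic projections onto $m\geq3$ closed convex
sets have no variational characterization, and a poor ordering of $m$
lines in the plane makes them miss the least-squares optimum by a
factor of order $m^2$. We prove that, in $\RR^d$, the dependence on $m$
disappears with high probability if the ordering is drawn at random
once and for all. The mean least-squares value over $N$ sweeps then
satisfies the usual bound for gradient descent up to a factor
$O(d^2\log^2(2N))$, in which the exponent of $d$ cannot be lowered. The
squared diameter of every cycle is $O(d\log(2d))$ times the
least-squares infimum. The mean value on every cycle is optimal up to a
factor $d^2$ times logarithms of $d$ and of a condition number. The
condition number is needed in general, but not for affine subspaces.
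An under-relaxation that does not depend on $m$ brings the optimality
factors arbitrarily close to $1$.
\end{abstract}

\section{Introduction}

Our setting is the Euclidean space $\HH=\RR^d$. We are given $m\geq2$
nonempty closed convex sets $C_1,\ldots,C_m\subset\HH$, which need not
intersect, and we denote their projection operators by
$P_1,\ldots,P_m$. The standard measure of how well a point complies
with these constraints is the least-squares functional
\begin{equation}
\label{e:phi}
\varphi=\sum_{i=1}^m\rho_i^2,\quad\text{where}\quad
\rho_i\colon x\mapsto\|x-P_ix\|.
\end{equation}
We write $\varphi_*=\inf\varphi(\HH)$. An \emph{ordering} is a
permutation $\pi$ of $\{1,\ldots,m\}$, extended to all integers with
period $m$. Given $\lambda\in\left]0,1\right]$ and $x_0\in\HH$, the
method of periodic projections iterates
\begin{equation}
\label{e:alg}
(\forall k\geq1)\quad x_k=T_{\pi(k)}x_{k-1},\quad\text{where}\quad
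T_i=(1-\lambda)\Id+\lambda P_i.
\end{equation}
The classical method corresponds to $\lambda=1$.

\begin{definition}
\label{d:sweep}
A \emph{sweep} is a family $\bx=(x_0,\ldots,x_m)$ such that
$x_k=T_{\pi(k)}x_{k-1}$ for $1\leq k\leq m$. It is a \emph{cycle} if
$x_m=x_0$. Its energy, its mean value, and its diameter are
\begin{equation}
E(\bx)=\sum_{k=1}^m\rho_{\pi(k)}(x_{k-1})^2,\quad
F(\bx)=\frac1m\sum_{k=1}^m\varphi(x_{k-1}),\quad
\Delta(\bx)=\max_{k,l}\|x_k-x_l\|.
\end{equation}
\end{definition}

Suppose for the moment that $\lambda=1$. When one of the sets is
bounded, the successive sweeps converge to a cycle \cite{Gubi67}. For
two sets, the cycles are the pairs of nearest points \cite{Chen59}. For
three sets or more, Baillon, Combettes, and Cominetti \cite{Bail12}
proved that the cycles are not the constrained minimizers of any
functional that is independent of the sets. The steps of the cycles
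have since been described by monotone operator methods \cite{Alwa21},
and \cite{Cens18} surveys the inconsistent case. The practical concern
behind \cite{Bail12} is whether the output of the method is a good
compromise between the constraints, and the absence of an exact
variational principle does not settle this point. Taken without
precaution, the method can be very poor: for $m$ lines in the plane,
the value of $\varphi$ on the cycle can be of order $m^2\varphi_*$
(Example~\ref{ex:plane}).

Two remedies have been studied at length. The first is to let
$\lambda\downarrow0$ for a fixed family of sets \cite{Bail14,Cens83};
see \cite{Comi19} for its limitations. The second is to give up
periodicity and to draw a new random set at each step
\cite{Need10,Stro09}. There is a third remedy, long familiar in
tomography \cite{Herm93}, which is to keep the method as it is and to
order the sets well. Its theory is much less developed. Estimates that
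are valid for all orderings, such as those of \cite{Reic23},
deteriorate with $m$. For consistent linear equations, Oswald and Zhou
\cite{Oswa17} showed that a suitable ordering removes a logarithmic
factor from the worst-case bound, but their estimate still deteriorates
as $m/d$ grows (see Section~\ref{sec:4}). This leads to the following
problem.

\begin{question}
\label{q:1}
Can the sets always be ordered in such a way that the orbits and the
cycles of \eqref{e:alg} minimize $\varphi$ up to a factor that does not
depend on $m$?
\end{question}

We shall see that most orderings have this property. Let $\lambda=1$.
Each of the following statements holds for at least $99\%$ of the
orderings, with an absolute constant $K$.
\begin{enumerate}
\item
Given $z\in\HH$, $r>0$, and $N\geq1$, every orbit with
$\|x_0-z\|\leq r$ satisfies
\[
\frac1{mN}\sum_{k=0}^{mN-1}\varphi(x_k)\leq
Kd^2\log^2(2N)\Big(\varphi(z)+\frac{r^2}{N}\Big).
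\]
\item
Every cycle $\by$ satisfies $\Delta(\by)^2\leq Kd\log(2d)\,\varphi_*$.
\item
If $\varphi_*>0$ and
$\kappa=\diam\{\varphi\leq4\varphi_*\}/\sqrt{\varphi_*}$ is finite, then
every cycle $\by$ satisfies
\[
F(\by)\leq Kd^2\log(2d)\log\big(2d(1+\kappa)\big)\,\varphi_*.
\]
For affine subspaces this holds with $\kappa$ replaced by $1$, and
without any boundedness assumption.
\end{enumerate}
Statements (i) and (ii) require nothing of the sets beyond closedness
and convexity. Since $\varphi$ is convex, (i) and (iii) also bound its
value at the barycenter of the iterates or of the cycle. Statement (ii)
resembles the rearrangement lemma of Steinitz \cite{Stei13}, with the
difference that the vectors being summed, namely the steps of the
cycle, themselves change with the ordering.

These results are proved in Section~\ref{sec:2} for every
$\lambda\in\left]0,1\right]$. The factors in (i) and (iii) then tend to
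$1$ as $\lambda\downarrow0$, uniformly in $m$. The obstacle is that the
randomness is exhausted after one sweep: later iterates, and all the
points of a cycle, depend on the whole of $\pi$. We therefore compare
$F$ with $E$ for all initial points at once, with an error governed by
$\Delta$, and we then bound $\Delta$ in terms of $E$ and $F$.
Section~\ref{sec:3} shows that the exponent of $d$ in (i) is optimal,
that (ii) and (iii) must contain powers of $d$, and that (iii) must
contain $\log\kappa$. Section~\ref{sec:4} applies the same analysis to
the Kaczmarz and incremental gradient methods.

\section{An affirmative answer to Question~\ref{q:1}}
\label{sec:2}

From now on, $\pi$ is uniformly distributed on the set of orderings,
and $K$ stands for an absolute constant whose value may change from one
occurrence to the next. The components of $u\in\RR^m$ are denoted by
$u(i)$ and their mean by $\overline u$.

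We start with an estimate for sampling without replacement. The
exponential supermartingale in its proof is of the type used in
\cite{Berc08}. The idea of controlling the bias of such sampling by a
bound that is uniform over all possible states appears in
\cite{Sham16}.

\begin{lemma}
\label{l:conc}
Let $1\leq h\leq(m+1)/2$, let $V\subset\RR^m$ be finite, and, for
$1\leq k\leq h$, let $u_k\in V$ be a function of
$\pi(1),\ldots,\pi(k-1)$. Let $\theta>0$ and $s>0$. Then, with
probability at least $1-(|V|+1)e^{-s}$,
\begin{equation}
\label{e:conc}
\sum_{k=1}^h\big(\overline u_k-u_k(\pi(k))\big)\leq
5\theta W+\frac{2s}{\theta},\quad\text{where}\quad
W=\sum_{k=1}^h\Big(\frac{\|u_k\|^2}{m}+u_k(\pi(k))^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\EE_k$ be the conditional expectation given
$\pi(1),\ldots,\pi(k-1)$, and let each $X_k$ be a real function of
$\pi(1),\ldots,\pi(k)$. We have $\exp(\xi-\xi^2/2)\leq1+\xi+\xi^2/2$
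for every real $\xi$. Hence, for $\tau>0$, the exponential of
$\sum_{k\leq n}(\tau(\EE_kX_k-X_k)-\tau^2(X_k^2+\EE_kX_k^2)/2)$ is a
positive supermartingale. By the maximal inequality, with probability
at least $1-e^{-s}$,
\begin{equation}
\label{e:mart}
(\forall n)\quad\sum_{k\leq n}(\EE_kX_k-X_k)\leq
\frac\tau2\sum_{k\leq n}(X_k^2+\EE_kX_k^2)+\frac s\tau.
\end{equation}
For $k\leq h$, let $a_k(u)$ be the mean of $u$ over the
$m-k+1\geq m/2$ indices other than $\pi(1),\ldots,\pi(k-1)$. If
$X_k=u_k(\pi(k))$, then $\EE_kX_k=a_k(u_k)$ and
$\EE_kX_k^2\leq2\|u_k\|^2/m$. Thus \eqref{e:mart} with $\tau=\theta$
gives
\begin{equation}
\label{e:c1}
\sum_{k=1}^h\big(a_k(u_k)-u_k(\pi(k))\big)\leq\theta W+\frac s\theta.
\end{equation}
Next, fix $v\in V$ and take $X_k=-v(\pi(k))/(m-k)$ for $k<h$. Then
$\EE_kX_k-X_k=a_k(v)-a_{k+1}(v)$, and both $\sum_{k<h}X_k^2$ and
$\sum_{k<h}\EE_kX_k^2$ are at most $4\|v\|^2/m^2$. Thus \eqref{e:mart}
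with $\tau=m\theta$ gives
\begin{equation}
\label{e:c2}
(\forall k\leq h)\quad\overline v-a_k(v)\leq
\frac{4\theta\|v\|^2}{m}+\frac{s}{m\theta}.
\end{equation}
With the announced probability, \eqref{e:c1} holds and \eqref{e:c2}
holds for every $v\in V$. It remains to take $v=u_k$ in \eqref{e:c2},
to sum over $k$, and to add \eqref{e:c1}.
\end{proof}

The next theorem is our main tool. It states that the single constraint
met at each step of a sweep is representative of all $m$ constraints,
even if the initial point is chosen with full knowledge of $\pi$. The
proof is a chaining argument with brackets, a technique that comes from
empirical process theory \cite{Ossi87}. Convexity plays no role in it.

\begin{theorem}
\label{t:sweep}
Let $T_i\colon\HH\to\HH$ and $\rho_i\colon\HH\to[0,+\infty[$
$(1\leq i\leq m)$ be arbitrary maps, set $\varphi=\sum_i\rho_i^2$, and
use the notation of Definition~\ref{d:sweep}. Let $\nu\leq\|\cdot\|$ be
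a seminorm on $\HH$ with respect to which every $\rho_i$ is
$1$-Lipschitzian and every composition of maps $T_i$ with distinct
indices is $2$-Lipschitzian. Let $c\in\HH$, $0<\delta\leq R$,
$\eta\in\left]0,1\right]$, and $t\geq1$. Then, with probability at
least $1-e^{-t}$, every sweep $\bx$ contained in
$B=\{x\in\HH\mid\nu(x-c)\leq R\}$ satisfies
\begin{equation}
\label{e:sweep}
F(\bx)\leq(1+\eta)E(\bx)+\frac K\eta
\Big(d\log\frac{2R}{\delta}+t\Big)\big(\Delta(\bx)^2+\delta^2\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: discretization.}
For $j\in\NN$, set $\delta_j=2^{-j}R$ and let $\mathcal N_j$ be a
maximal $\delta_j$-separated subset of $B$ for $\nu$. A volume
comparison in $\HH/\ker\nu$ yields $|\mathcal N_j|\leq(3\cdot2^j)^d$.
For $x\in\HH$, let $q_jx$ be a point of $\mathcal N_j$ that is
$\nu$-nearest to $x$. For $a\in\mathcal N_j$, let $\beta_j(a)\in\RR^m$
have components $\max\{\rho_i(a)-5\delta_j,0\}^2$. If
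$\nu(a-x)\leq5\delta_j$, then $\max\{\rho_i(a)-5\delta_j,0\}$ lies
between $\rho_i(x)-10\delta_j$ and $\rho_i(x)$. Therefore
\begin{equation}
\label{e:bracket}
\nu(a-x)\leq5\delta_j\quad\Rightarrow\quad(\forall i)\quad
0\leq\rho_i(x)^2-\beta_j(a)(i)\leq20\,\delta_j\,\rho_i(x).
\end{equation}
Set $h=\lceil m/2\rceil$ and split $\{1,\ldots,m\}$ into the blocks
$\{1,\ldots,h\}$ and $\{h+1,\ldots,m\}$. Put $o(k)=0$ on the first
block and $o(k)=h$ on the second. Let
$S_k=T_{\pi(k-1)}\cdots T_{\pi(o(k)+1)}$, an empty composition being
$\Id$. Every sweep then satisfies $x_{k-1}=S_kx_{o(k)}$.

\emph{Step 2: the good event.}
For integers $0\leq l<j$, set
\[
\theta_{j,l}=\frac{2^{l-j}\eta}{24000\,\delta_j^2}
\quad\text{and}\quad s_j=t+10jd.
\]
For $(a,a')\in\mathcal N_j\times\mathcal N_{j-1}$, consider on each
block the two sequences
\begin{equation}
\label{e:seq}
u_k=\beta_j(q_jS_ka)-\beta_{j-1}(q_{j-1}S_ka')
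\quad\text{and}\quad
u_k=\beta_j(q_jS_ka)-\beta_{j-1}(a').
\end{equation}
Their terms lie in the deterministic set
$\beta_j(\mathcal N_j)-\beta_{j-1}(\mathcal N_{j-1})$, which has at
most $6^{2jd}$ elements, and $u_k$ depends only on the earlier values
of $\pi$ in the same block. Since $\pi(h+\cdot)$ is also uniformly
distributed, Lemma~\ref{l:conc} applies on both blocks. The probability
that \eqref{e:conc} with parameters $(\theta_{j,l},s_j)$ fails for some
$(j,l)$, some block, and some sequence \eqref{e:seq} is at most
\[
\sum_{j\geq1}8j\,6^{4jd}e^{-s_j}\leq e^{-t}.
\]
We assume henceforth that no such failure occurs.

\emph{Step 3: chaining.}
Let $\bx$ be a sweep in $B$, and write $E$, $F$, $\Delta$ for its
energy, mean value, and diameter. Let $l\in\NN$ be the largest integer
such that $\delta_l\geq\min\{R,\Delta+\delta\}$. Then
\begin{equation}
\label{e:l}
2^l\leq R/\delta,\qquad\delta_l\leq2(\Delta+\delta),\qquad
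(\forall k)\;\;\nu(q_lx_0-x_{k-1})\leq3\delta_l.
\end{equation}
For $j>l$, the point $S_kq_jx_{o(k)}$ is within $\nu$-distance
$2\delta_j$ of $x_{k-1}\in B$, hence within $3\delta_j$ of
$\mathcal N_j$. Thus $\nu(q_jS_kq_jx_{o(k)}-x_{k-1})\leq5\delta_j$.
Define
\[
U_k^l=\beta_l(q_lx_0)\quad\text{and}\quad
(\forall j>l)\quad U_k^j=\beta_j(q_jS_kq_jx_{o(k)}).
\]
By \eqref{e:bracket}, $U_k^j(i)\to\rho_i(x_{k-1})^2$ as $j\to+\infty$,
and
\begin{equation}
\label{e:incr}
(\forall j>l)\quad
|U_k^j(i)-U_k^{j-1}(i)|\leq40\,\delta_j\,\rho_i(x_{k-1}).
\end{equation}
Set $D_j=\sum_{k=1}^m(\overline{U_k^j}-U_k^j(\pi(k)))$. Then
$D_j\to F-E$. Moreover $D_l=0$, because $U_k^l$ does not depend on $k$
and $\pi$ is a permutation. On each block, $(U_k^j-U_k^{j-1})_k$ is one
of the sequences \eqref{e:seq}. By \eqref{e:incr}, the two
corresponding quantities $W$ add up to at most $1600\,\delta_j^2(F+E)$.
Consequently,
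\[
D_j-D_{j-1}\leq8000\,\theta_{j,l}\,\delta_j^2(F+E)
+\frac{4s_j}{\theta_{j,l}}
=2^{l-j}\Big(\frac\eta3(F+E)+\frac{96000\,s_j\delta_l^2}{\eta}\Big).
\]
Summing over $j>l$ yields
$F-E\leq\eta(F+E)/3+K((l+1)d+t)\delta_l^2/\eta$. Since
$(1+\eta/3)/(1-\eta/3)\leq1+\eta$, the conclusion follows from
\eqref{e:l}.
\end{proof}

We now return to \eqref{e:phi} and \eqref{e:alg}. The maps $T_i$ and
$\rho_i$ are nonexpansive, so that Theorem~\ref{t:sweep} applies with
$\nu=\|\cdot\|$. The following estimates are of a standard kind and
hold for every ordering.

\begin{lemma}
\label{l:fejer}
For all $x$ and $z$ in $\HH$ and every $i$,
\begin{equation}
\label{e:fejer}
\|T_ix-z\|^2-\|x-z\|^2\leq
2\lambda\rho_i(x)\rho_i(z)-\lambda(2-\lambda)\rho_i(x)^2
\leq\lambda\rho_i(z)^2.
\end{equation}
Furthermore, every cycle $\by$ satisfies
\begin{equation}
\label{e:osc}
E(\by)\leq(1+3\lambda)\varphi_*\quad\text{and}\quad
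\max_k\|y_k-z\|^2-\min_k\|y_k-z\|^2\leq
4\lambda\sqrt{\varphi_*\varphi(z)}.
\end{equation}
\end{lemma}

\begin{proof}
Set $g=x-P_ix$. Then
\begin{equation}
\label{e:ident}
\|T_ix-z\|^2-\|x-z\|^2=
-2\lambda\scal{g}{P_ix-z}-\lambda(2-\lambda)\|g\|^2,
\end{equation}
and $\scal{g}{P_ix-z}\geq\scal{g}{P_iz-z}\geq-\rho_i(x)\rho_i(z)$. This
gives \eqref{e:fejer}. Summing \eqref{e:fejer} around the cycle and
using the Cauchy--Schwarz inequality, we get
$E(\by)\leq(1-\lambda/2)^{-2}\varphi(z)\leq(1+3\lambda)\varphi(z)$ for
every $z$. Summing it along the cycle from a point nearest to $z$ to a
point farthest from $z$ bounds the difference in \eqref{e:osc} by
$2\lambda\sqrt{E(\by)\varphi(z)}$.
\end{proof}

Here is the answer to Question~\ref{q:1} for orbits.

\begin{theorem}
\label{t:orbit}
Let $z\in\HH$, $r>0$, $t\geq1$, let $N\geq1$ be an integer, and set
$\omega=\lambda(d\log(2N)+t)$. With probability at least $1-e^{-t}$,
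every orbit of \eqref{e:alg} such that $\|x_0-z\|\leq r$ satisfies
\begin{equation}
\label{e:orbit}
\frac1{mN}\sum_{k=0}^{mN-1}\varphi(x_k)\leq
\Big(1+K\big(\sqrt\omega+\omega^2\big)\Big)
\Big(\varphi(z)+\frac{r^2}{\lambda N}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Set $\sigma=\varphi(z)+r^2/(\lambda N)$. For $1\leq n\leq N$, let
$E_n$, $F_n$, and $\Delta_n$ refer to the sweep
$(x_{m(n-1)},\ldots,x_{mn})$. Let $\overline E$ and $\overline F$ be
the means of $(E_n)$ and $(F_n)$. By \eqref{e:fejer},
$\|x_k-z\|^2\leq\lambda N\sigma$ for $k\leq mN$ and, with
$a=1-\lambda/2$,
\[
2a\overline E\leq\frac{r^2}{\lambda N}+2\sqrt{\overline E\varphi(z)}
\leq\frac{r^2}{\lambda N}+a\overline E+\frac{\varphi(z)}{a}.
\]
Hence $\overline E\leq\sigma/a^2\leq(1+3\lambda)\sigma$.

Clearly, $\Delta_1^2\leq4\lambda N\sigma$. For $n\geq2$, pick a point
$p$ of the $(n-1)$st sweep such that $\varphi(p)\leq F_{n-1}$. Summing
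\eqref{e:fejer} with $z=p$ along the orbit from $p$ onward, we see that
every point $x$ of the $n$th sweep satisfies
$\|x-p\|^2\leq2\lambda(\sqrt{E_{n-1}}+\sqrt{E_n})\sqrt{F_{n-1}}$. It
follows that
\begin{equation}
\label{e:meandiam}
\frac1N\sum_{n=1}^N\Delta_n^2\leq
4\lambda\sigma+16\lambda\sqrt{\overline E\,\overline F}\leq
4\lambda\sigma+32\lambda\sqrt{\sigma\overline F}.
\end{equation}
Now apply Theorem~\ref{t:sweep} with $\nu=\|\cdot\|$, $c=z$,
$R^2=\lambda N\sigma$, $\delta^2=\lambda\sigma$, and
$\eta=\min\{1,\sqrt\omega\}$. Averaging \eqref{e:sweep} over the $N$
sweeps gives
\[
\overline F\leq(1+\eta)(1+3\lambda)\sigma+
\frac{K\omega}{\eta}\Big(\sigma+\sqrt{\sigma\overline F}\Big).
\]
Set $X=\sqrt{\overline F/\sigma}$ and $b=\sqrt\omega+\omega$. Each of
$\eta$, $\lambda$, and $\omega/\eta$ is at most $b$. Thus
$X^2-1\leq Kb(1+X)$, that is, $X\leq1+Kb$. This implies
\eqref{e:orbit}.
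\end{proof}

Because of the logarithm in $\omega$, we cannot reach the cycles by
letting $N\to+\infty$. A further difficulty is that the cycles for
different orderings may be scattered over a region that is arbitrarily
large in comparison with their diameters. The next lemma will allow us
to move them to a small number of locations. It involves the value
$\varphi(z)$, but not the distance from $z$ to the cycle.

\begin{lemma}
\label{l:shadow}
Suppose that $\varphi_*=1$. Let $\by$ be a cycle, and let
$\varepsilon\geq0$ and $z\in\HH$ satisfy
$\varepsilon\sqrt{\varphi(z)}\leq1/2$. Then the sweep $\bx$ with the
same ordering and initial point $(1-\varepsilon)y_0+\varepsilon z$
satisfies
\[
\max_k\|x_k-(1-\varepsilon)y_k-\varepsilon z\|\leq2\sqrt\lambda
\quad\text{and}\quad E(\bx)\leq25.
\]
\end{lemma}

\begin{proof}
Set $\alpha=1-\varepsilon\in[1/2,1]$,
$e_k=x_k-\alpha y_k-\varepsilon z$, $r_k=\rho_{\pi(k)}(z)$, and
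\[
p_k=P_{\pi(k)}y_{k-1},\quad g_k=y_{k-1}-p_k,\quad
p_k'=P_{\pi(k)}x_{k-1},\quad g_k'=x_{k-1}-p_k',\quad
h_k=g_k'-\alpha g_k.
\]
Then $e_0=0$, $e_k=e_{k-1}-\lambda h_k$, and
$e_{k-1}=h_k+(p_k'-\alpha p_k-\varepsilon z)$. Since
$\alpha p_k+\varepsilon P_{\pi(k)}z$ and $p_k'$ belong to $C_{\pi(k)}$,
\[
\scal{g_k'}{p_k'-\alpha p_k-\varepsilon z}\geq-\varepsilon\|g_k'\|r_k
\quad\text{and}\quad
\scal{g_k}{p_k'-\alpha p_k-\varepsilon z}\leq
\varepsilon\scal{g_k}{p_k-z}.
\]
As seen in the proof of Lemma~\ref{l:fejer}, the number
$s_k=\scal{g_k}{p_k-z}+\|g_k\|r_k$ is nonnegative. Using
$\|g_k'\|\leq\|h_k\|+\alpha\|g_k\|$, we obtain
$\scal{h_k}{e_{k-1}}\geq\|h_k\|^2-\varepsilon\|h_k\|r_k-\varepsilon s_k$.
Hence
\[
\|e_k\|^2-\|e_{k-1}\|^2
\leq\lambda\big(-\|h_k\|^2+2\varepsilon\|h_k\|r_k+2\varepsilon s_k\big)
\leq\lambda\big(-\|h_k\|^2/2+2\varepsilon^2r_k^2+2\varepsilon s_k\big).
\]
Summing \eqref{e:ident} around the cycle gives
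$\sum_{k=1}^m\scal{g_k}{p_k-z}\leq0$, and so
$\sum_{k=1}^ms_k\leq\sqrt{E(\by)\varphi(z)}\leq2\sqrt{\varphi(z)}$.
Therefore, for every $n\leq m$,
\[
\|e_n\|^2+\frac\lambda2\sum_{k=1}^n\|h_k\|^2\leq
\lambda\Big(2\varepsilon^2\varphi(z)+4\varepsilon\sqrt{\varphi(z)}\Big)
\leq\frac{5\lambda}{2}.
\]
Thus $\|e_n\|\leq2\sqrt\lambda$ and
$\sqrt{E(\bx)}\leq\sqrt{E(\by)}+\sqrt5\leq5$.
\end{proof}

We can now answer Question~\ref{q:1} for cycles. Existence of cycles is
not assumed, and the assertions are void for an ordering that has none.

\begin{theorem}
\label{t:cycle}
Let $t\geq1$ and set $\omega_0=\lambda(d\log(2d)+t)$. With probability
at least $1-e^{-t}$, every cycle $\by$ has the following properties.
\begin{enumerate}
\item
$\Delta(\by)^2\leq K\lambda(1+\omega_0)\,\varphi_*$.
\item
Suppose that $\varphi_*>0$ and that
$\kappa=\diam\{\varphi\leq4\varphi_*\}/\sqrt{\varphi_*}$ is finite. Then
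\begin{equation}
\label{e:cycle}
F(\by)\leq\Big(1+K\big(\sqrt b+b\big)\Big)\varphi_*,
\quad\text{where}\quad
b=\lambda(1+\omega_0)\Big(d\log\frac{2d(1+\kappa)}{\lambda}+t\Big).
\end{equation}
\item
If the sets are affine subspaces, then \eqref{e:cycle} holds with
$\kappa$ replaced by $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\varphi_*=0$, then \eqref{e:osc} shows that every cycle reduces to
a common point of the sets. Otherwise, we rescale so that
$\varphi_*=1$. For each ordering that has a cycle, select one, taking a
cycle that violates the conclusions whenever there is such a cycle. It
suffices to treat the selected cycles.

For $M\geq2$, let $\Omega_M$ be the set of orderings whose selected
cycle $\by$ admits $\varepsilon\geq0$, $z\in\HH$, and $p\in\HH$ such
that
\begin{equation}
\label{e:loc}
\varepsilon\sqrt{\varphi(z)}\leq\frac1M,\qquad\varphi(p)\leq M^2,\qquad
\min_k\|(1-\varepsilon)y_k+\varepsilon z-p\|\leq2\sqrt\lambda.
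\end{equation}
Note that $\varepsilon\leq1/2$. An ordering that has a cycle belongs to
$\Omega_M$ for all large $M$: take $\varepsilon=0$ and $p=y_0$.

\emph{Step 1: the cycle is small on $\Omega_M$.}
Assume \eqref{e:loc} and set $q=(p-\varepsilon z)/(1-\varepsilon)$. The
functions $(1-\varepsilon)\|\cdot-q\|^2$ and
$\|\cdot-p\|^2-\varepsilon\|\cdot-z\|^2$ differ by a constant. By
\eqref{e:osc}, the oscillation of $\|\cdot-q\|^2$ on the cycle is
therefore at most $8\lambda(M+1/2)$. Since
$\min_k\|y_k-q\|\leq4\sqrt\lambda$, we get
\begin{equation}
\label{e:small}
\max_k\|y_k-q\|^2\leq\lambda(8M+20)\leq18\lambda M.
\end{equation}

\emph{Step 2: halving $M$.}
We claim that there is an absolute constant $K_1\geq20$ such that, with
$M_0=K_1(1+\omega_0)$,
\begin{equation}
\label{e:halve}
(\forall M\geq M_0)\quad
\operatorname{Prob}(\Omega_M\smallsetminus\Omega_{M/2})\leq e^{-t}/M.
\end{equation}
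Let $M\geq20$ be such that $\Omega_M\neq\varnothing$. Fix a triple
$(\varepsilon,z,p)$ as in \eqref{e:loc} for each ordering in
$\Omega_M$, and let $S$ be the convex hull of the resulting points $p$.
Then $S$ is a deterministic polytope on which $\varphi\leq M^2$. By
John's theorem \cite{John48}, applied in the affine hull of $S$, there
are a point $o$ and a centered ellipsoid $\mathcal E$ such that
$o+\mathcal E\subset S\subset o+d\mathcal E$. Set
$\varepsilon'=M^{-2}$. The set $S$ is covered by at most $(3dM^2)^d$
translates of $\varepsilon'\mathcal E$; let $\mathcal N$ be the set of
their centers. By considering a translate that contains
$(1-\varepsilon')p+\varepsilon'o$, we see that
\begin{equation}
\label{e:net}
(\forall p\in S)(\exists\,z'\in S)\quad
(1-\varepsilon')p+\varepsilon'z'\in\mathcal N.
\end{equation}
For each $c\in\mathcal N$, apply Theorem~\ref{t:sweep} with
$\nu=\|\cdot\|$, $R=\delta=6\sqrt{\lambda M}$, $\eta=1$, and
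$t+\log(M|\mathcal N|)$ in place of $t$. Outside an event of
probability at most $e^{-t}/M$, every sweep $\bx$ that has energy at
most $25$ and stays within $6\sqrt{\lambda M}$ of a single point of
$\mathcal N$ satisfies
\begin{equation}
\label{e:FM}
F(\bx)\leq50+K_2\lambda M\big(d\log(dM)+t\big),
\end{equation}
where $K_2\geq1$ is an absolute constant. We have
$K_2\lambda d\log M\leq K_2\lambda d\log(16K_2d)+M/16$. Hence, if $K_1$
is large enough and $M\geq M_0$, the right-hand side of \eqref{e:FM} is
at most $M^2/4$.

Now take an ordering in $\Omega_M$ outside this exceptional event. Let
$(\varepsilon,z,p)$ be its triple, let $z'$ be given by \eqref{e:net},
and set
\[
c=(1-\varepsilon')p+\varepsilon'z'\in\mathcal N,\qquad
w_k=(1-\varepsilon')\big((1-\varepsilon)y_k+\varepsilon z\big)
+\varepsilon'z'.
\]
Then $w_k=(1-\varepsilon'')y_k+\varepsilon''z''$, where
$\varepsilon''=(1-\varepsilon')\varepsilon+\varepsilon'$ and
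$\varepsilon''z''=(1-\varepsilon')\varepsilon z+\varepsilon'z'$. The
function $\sqrt\varphi$ is convex, being the Euclidean norm of a family
of nonnegative convex functions. Thus
\[
\varepsilon''\sqrt{\varphi(z'')}\leq
\varepsilon\sqrt{\varphi(z)}+\varepsilon'M\leq2/M.
\]
By Lemma~\ref{l:shadow}, the sweep $\bx$ issued from $w_0$ satisfies
$E(\bx)\leq25$ and $\max_k\|x_k-w_k\|\leq2\sqrt\lambda$. Moreover,
$w_k-c=(1-\varepsilon')(1-\varepsilon)(y_k-q)$, so that \eqref{e:small}
gives $\max_k\|x_k-c\|\leq6\sqrt{\lambda M}$. Therefore
$F(\bx)\leq M^2/4$, and $\varphi(x_k)\leq(M/2)^2$ for some $k$. The
triple $(\varepsilon'',z'',x_k)$ shows that the ordering belongs to
$\Omega_{M/2}$, which proves \eqref{e:halve}.

\emph{Step 3: proof of} (i).
Sum \eqref{e:halve} over $M=2M_0,4M_0,\ldots$ Outside an event of
probability at most $e^{-t}/2$, an ordering that has a cycle belongs to
$\Omega_{M_0}$. Then \eqref{e:small} yields
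$\Delta(\by)^2\leq72\lambda M_0$.

\emph{Step 4: proof of} (ii).
The function $\varphi$ has a minimizer $x_*$, and $\nu=\|\cdot\|$
satisfies
\begin{equation}
\label{e:growth}
(\forall x\in\HH)\quad\nu(x-x_*)\leq\kappa\sqrt{\varphi(x)}.
\end{equation}
Indeed, by convexity, $\sqrt\varphi\leq2$ at the point
$x_*+(x-x_*)/\sqrt{\varphi(x)}$. For an ordering in $\Omega_{M_0}$, we
have $(1-\varepsilon)(q-x_*)=(p-x_*)-\varepsilon(z-x_*)$. Hence
\eqref{e:loc} and \eqref{e:growth} give $\nu(q-x_*)\leq3\kappa M_0$. By
\eqref{e:small}, the cycle lies in the $\nu$-ball with center $x_*$ and
radius $R=5(1+\kappa)M_0$. Apply Theorem~\ref{t:sweep} to this ball with
$\delta=\sqrt\lambda$, $\eta=\min\{1,\sqrt b\}$, and $t+1$ in place of
$t$. This adds at most $e^{-t}/2$ to the probability of failure. Since
$d\log M_0\leq d\log d+M_0\leq K(d\log(2d)+t)$, it follows from
\eqref{e:sweep}, \eqref{e:osc}, and (i) that
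\[
F(\by)\leq(1+\eta)(1+3\lambda)+Kb/\eta.
\]
As $\lambda\leq b$, this implies \eqref{e:cycle}.

\emph{Step 5: proof of} (iii).
Let $Q_i$ be the orthogonal projector onto the normal space of $C_i$,
and define the seminorms
\[
|w|=\Big(\sum_{i=1}^m\|Q_iw\|^2\Big)^{1/2}\quad\text{and}\quad
\nu(v)=\inf_{w\in\HH}\big(|w|+\|v-w\|\big).
\]
Then $\|Q_iv\|\leq\nu(v)\leq\|v\|$, and so each $\rho_i$ is
$1$-Lipschitzian for $\nu$. Let $L$ be the linear part of a composition
of maps $T_i$ with distinct indices. Applying \eqref{e:fejer} to the
vector subspaces parallel to the sets, with $z=w$, gives
$\|Lw-w\|\leq|w|$. Hence
$\nu(Lv)\leq|w|+\|Lv-w\|\leq2|w|+\|v-w\|$ for every $w$, and
$\nu(Lv)\leq2\nu(v)$. Thus $\nu$ satisfies the assumptions of
Theorem~\ref{t:sweep}. Finally, the nonnegative quadratic function
$\varphi$ has a minimizer $x_*$, and $\varphi(x)=1+|x-x_*|^2$. Therefore
\eqref{e:growth} holds with $\kappa=1$, and we carry out Step~4 with
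this seminorm instead of the norm. Since the resulting bound implies
that of (ii) up to the value of $K$, no further event is needed.
\end{proof}

\begin{remark}
Under the classical assumption that one set, say $C_1$, is bounded, we
have $\kappa\leq4+\diam(C_1)/\sqrt{\varphi_*}$ whenever $\varphi_*>0$.
This bound does not increase when further sets are added. In
\eqref{e:cycle}, $b\to0$ as $\lambda\downarrow0$. Hence, for every
$\eta>0$, there is a relaxation parameter depending only on
$(\eta,d,\kappa,t)$ for which, with probability at least $1-e^{-t}$,
all cycles satisfy $F(\by)\leq(1+\eta)\varphi_*$.
\end{remark}

\section{Limiting examples}
\label{sec:3}

In this section $\lambda=1$, and $\pi$ has its usual numerical meaning
inside trigonometric and exponential functions. Our first example uses
equiangular lines, a familiar bad case for the cyclic ordering. It shows
that Theorem~\ref{t:cycle} cannot hold for all orderings.

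\begin{example}
\label{ex:plane}
Let $m\geq3$, set $a_k=(\cos(2k\pi/m),\sin(2k\pi/m))$, and let
$C_k=\{x\in\RR^2\mid\scal{x}{a_k}=1\}$. Then
$\varphi(x)=m+m\|x\|^2/2$ and $\varphi_*=m$. Let $a_k^\perp$ be the
image of $a_k$ under a counterclockwise quarter turn. For the natural
ordering, the points $y_k=a_k-\cot(\pi/m)a_k^\perp$ form a cycle, since
$y_k\in C_k$ and $\scal{y_k-y_{k-1}}{a_k^\perp}=0$. They are the
vertices of a regular polygon of radius $1/\sin(\pi/m)$. Thus
$F(\by)/\varphi_*$ is of order $m^2$ and $\Delta(\by)^2/\varphi_*$ is of
order $m$.
\end{example}

Next, we show that no ordering lowers the exponent of $d$ in
Theorem~\ref{t:orbit}. The Gram matrix of the normals below is the one
used by Sun and Ye \cite{Sun21} to exhibit the slowness of cyclic
coordinate descent.

\begin{example}
\label{ex:orbit}
Let $m$ be large, $d=m+1$, $\gamma=m^{-3}$,
$\theta=\sqrt{\gamma/(1-\gamma)}$, and $N=\lfloor m^5/80\rfloor$. In
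$\RR^m\times\RR$, consider the hyperplanes
$C_i=\{(u,v)\mid v=\theta u_i\}$. By symmetry, it is enough to examine
the natural ordering. Write $a=\theta u$. Then
$\varphi(u,v)=(1-\gamma)\sum_i(v-a_i)^2$, and $P_i$ replaces both $a_i$
and $v$ by $(1-\gamma)a_i+\gamma v$. Start from $a_i=\cos(2i\pi/m)$ and
$v=1$, and take $z=0$ and $r^2=m^4/2\geq\|x_0\|^2$.

All the numbers $a_i$ and $v$ remain in $[-1,1]$, so that each $a_i$
changes by at most $2\gamma$ in a sweep. Hence a sweep replaces $a_i$
by $(1-\gamma)a_i+\gamma a_{i-1}$ (indices modulo $m$), up to an error
of at most $2\gamma^2$. Set
$\zeta=1-\gamma+\gamma e^{-2\pi\sqrt{-1}/m}$. For $n<N$, it follows that
throughout the $(n+1)$st sweep $a_i$ is within
$2\gamma^2N+2\gamma\leq1/m$ of
$\operatorname{Re}(\zeta^ne^{2i\pi\sqrt{-1}/m})$. The latter vector has
mean zero and squared norm
$m|\zeta|^{2n}/2\geq m(1-40n/m^5)/2\geq m/4$. Therefore, for every
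$k<mN$,
\[
\varphi(x_k)\geq\Big(\frac14-o(1)\Big)m
=\Big(\frac1{160}-o(1)\Big)d^2\Big(\varphi(z)+\frac{r^2}{N}\Big).
\]
Here $\log(2N)=O(\log d)$, and so \eqref{e:orbit} is attained up to a
factor $O(\log^2d)$.
\end{example}

The third example shows that the bounds for cycles must grow like powers
of $d$, whatever the ordering.

\begin{example}
\label{ex:all}
Let $m\geq3$, $d=m(m+3)/2$, and $\varepsilon=m^{-1/2}$. Write the points
of $\HH$ as $(v,w,u)$, where $v$ and $w$ are in $\RR^m$ and $u=(u_{ij})$
is indexed by the unordered pairs of distinct indices. For
$0\leq k<m$, set $X_k=-\varepsilon k(m+1-k)/(2m)$. Let $\overline X$ be
the mean of these numbers, and set
$\beta=-\varepsilon\overline X+(m-1)/(2m)\in\left]0,1\right]$. Consider
the affine subspaces
\[
C_i=\big\{(v,w,u)\;\big|\;
\varepsilon(v_i-\overline v)+w_i-\overline w=\beta
\;\text{ and }\;(\forall j\neq i)\;v_j=u_{ij}\big\}.
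\]
In terms of the canonical bases, the normal space of $C_i$ is spanned by
\[
n_i=\big(\varepsilon(e_i-\mathbf 1/m),\,e_i-\mathbf 1/m,\,0\big)
\quad\text{and}\quad n_{ij}=(e_j,0,-e_{ij})\quad(j\neq i).
\]
Permutations of the indices act as isometries that permute the sets, so
we need only examine the natural ordering.

Let $[k]\in\{0,\ldots,m-1\}$ be the residue of $k$ modulo $m$. Define
$y_i$ by $v_j=X_{[i-j]}$, $w_j=-[i-j]/m$, and $u_{jl}=X_{[j-l]}$, where
the pair $\{j,l\}$ is labeled so that $[i-j]<[i-l]$. Then $y_i\in C_i$.
For $1\leq k<m$, we have
\[
X_k-X_{k-1}=\varepsilon\Big(\frac km-\frac12\Big)-\frac\varepsilon m,
\quad X_k-X_{m-k}=-\varepsilon\Big(\frac km-\frac12\Big),\quad
X_0-X_{m-1}=\varepsilon-\frac\varepsilon m.
\]
Hence $y_i-y_{i-1}=n_i+\varepsilon\sum_{j\neq i}([i-j]/m-1/2)n_{ij}$,
and $\by$ is a cycle. Any other cycle is a translate of $\by$ by a vector
parallel to all the sets, and has the same diameter and values of
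$\varphi$.

Since $(0,\beta(e_i-e_j),0)\in C_i$ for $j\neq i$, we have
$\varphi_*\leq\varphi(0)\leq2m$, and $\varphi_*>0$ by \eqref{e:osc}. Set
$Y=\sum_{k<l}(X_k-X_l)^2$, so that $Y\sim m^3/720$. For fixed $i$, the
vectors $n_{ij}$ are orthogonal, which gives
\[
\varphi(v,w,u)\geq\frac12\sum_i\sum_{j\neq i}(v_j-u_{ij})^2
\geq\frac14\sum_{i<j}(v_i-v_j)^2.
\]
Thus $\varphi(y_i)\geq Y/4$ for every $i$. In addition,
$m^2\Delta(\by)^2\geq\sum_{i,l=1}^m\|y_i-y_l\|^2\geq2mY$. For every
ordering and every cycle, we conclude that
\[
\min_i\varphi(y_i)\geq d\,\varphi_*/K\quad\text{and}\quad
\Delta(\by)^2\geq\sqrt d\,\varphi_*/K.
\]
\end{example}

Finally, the logarithm of $\kappa$ in Theorem~\ref{t:cycle}(ii) is
needed already in $\RR^3$.

\begin{example}
\label{ex:log}
Let $m\geq4$, and label the vertices of a regular $2^{m-2}$-gon of center
$0$ and radius $4^m$ in $\RR^2$ as $(u_A)_{A\subset\{3,\ldots,m\}}$. Each
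vertex is at distance at least $1$ from the convex hull of the others,
and this hull contains $0$. Set $C_1=\RR^2\times\{0\}$,
$C_2=\RR^2\times\{1\}$, and
\[
(\forall j\geq3)\quad C_j=\operatorname{conv}
\Big(\{(0,1/2)\}\cup\big\{(u_A,1_A(j))\;\big|\;
A\subset\{3,\ldots,m\}\big\}\Big).
\]
Then $\varphi_*=1/2$ and $\log\kappa$ is of order $m$. A convex
combination of these generators that gives weight $1-s$ to
$(u_A,1_A(j))$ is at distance at least $\max\{s,1-s\}$ from
$(u_A,1-1_A(j))$. Hence $\rho_j(u_A,1-1_A(j))\geq1/2$.

Given an ordering, let $A$ be the set of indices that come, cyclically,
after $2$ and before $1$. There is a cycle whose only points are
$(u_A,0)$ and $(u_A,1)$, and at both of them
$\varphi\geq\min\{|A|,m-2-|A|\}/4$. Now $|A|$ is uniformly distributed on
$\{0,\ldots,m-2\}$. With probability tending to $1/2$, this cycle
therefore satisfies $F(\by)\geq(m-2)/16\geq\varphi_*\log(\kappa)/K$.
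\end{example}

\begin{remark}
The exact powers of $d$ for cycles are not determined here. Up to
logarithms, the worst case of $\Delta^2/\varphi_*$ for a typical ordering
lies between $\sqrt d$ and $d$, and that of $F/\varphi_*$ lies between
$d$ and $d^2$.
\end{remark}

\section{Related incremental algorithms}
\label{sec:4}

For vector subspaces, Theorem~\ref{t:orbit} gives an operator norm
estimate. It covers the Kaczmarz and block Kaczmarz methods for
consistent systems whose equations are shuffled once.

\begin{corollary}
\label{c:kacz}
Suppose that the sets are vector subspaces with intersection $C$, and let
$\mu>0$ be such that $\varphi\geq\mu\|\cdot\|^2$ on $C^\perp$. Let
$N\geq1$ be an integer and let $t\geq1$. With probability at least
$1-e^{-t}$,
\[
\big\|(P_{\pi(m)}\cdots P_{\pi(1)})^N-P_C\big\|^2\leq
\frac{K(d\log(2N)+t)^2}{\mu N}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:orbit} with $\lambda=1$, $z=0$, and $r=1$. An orbit
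issued from a unit vector of $C^\perp$ stays in $C^\perp$ and has
nonincreasing norm. Hence $\mu\|x_{mN}\|^2\leq\varphi(x_k)$ for every
$k<mN$.
\end{proof}

Thus, up to logarithms, $O(1+d^2/\mu)$ sweeps halve the error. For
hyperplanes and the ordering obtained in \cite{Oswa17}, the corresponding
bound is $O(\Lambda^2/\mu)$, where $\Lambda\geq m/d$ is the norm of the
Gram matrix of the unit normals. Corollary~\ref{c:kacz} is therefore
stronger once $m$ exceeds $d^2$ by more than logarithmic factors.

Theorem~\ref{t:sweep} also applies to gradient steps. The standard
analysis of the incremental gradient method with a single shuffle
\cite{Mish20} requires, for convex functions with $L$-Lipschitzian
gradients, a stepsize of order $1/(mL)$. Much larger steps are allowed in
\cite{Chen26} when the functions are reshuffled at every sweep. With a
single shuffle, $m$ can be replaced by the dimension, up to a logarithm.

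\begin{theorem}
\label{t:grad}
Let $f_1,\ldots,f_m\colon\HH\to[0,+\infty[$ be convex functions with
$L$-Lipschitzian gradients, where $L>0$, and set $f=(1/m)\sum_if_i$. Let
$z\in\HH$, $r>0$, $t\geq1$, $\gamma>0$, let $N\geq1$ be an integer, and
set $\omega=\gamma L(d\log(2N)+t)$. There is an absolute constant $K$ such
that, if $\omega\leq1/K$, then the following holds with probability at
least $1-e^{-t}$. Every sequence such that $\|x_0-z\|\leq r$ and
$x_k=x_{k-1}-\gamma\nabla f_{\pi(k)}(x_{k-1})$ for $k\geq1$ satisfies
\[
\frac1{mN}\sum_{k=0}^{mN-1}f(x_k)\leq
\big(1+K\sqrt\omega\big)\Big(f(z)+\frac{r^2}{2\gamma mN}\Big).
\]
\end{theorem}

\begin{proof}
Set $\lambda=\gamma L$, which we may assume to be at most $1/2$. Define
$T_i=\Id-\gamma\nabla f_i$ and $\rho_i=\sqrt{2f_i/L}$, so that
$\varphi=2mf/L$. Each $T_i$ is nonexpansive by the Baillon--Haddad
theorem \cite{Livre1}, and each $\rho_i$ is $1$-Lipschitzian because
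$\|\nabla f_i\|^2\leq2Lf_i$. The same inequality and the convexity of
$f_i$ give
\[
\|T_ix-z\|^2-\|x-z\|^2\leq
\lambda\rho_i(z)^2-\lambda(1-\lambda)\rho_i(x)^2.
\]
Use this in place of \eqref{e:fejer} in the proof of
Theorem~\ref{t:orbit}, keeping the same notation. We obtain
$\|x_k-z\|^2\leq\lambda N\sigma$ for $k\leq mN$, as well as
$\overline E\leq(1+2\lambda)\sigma$, $\Delta_1^2\leq4\lambda N\sigma$, and
$\Delta_n^2\leq8\lambda F_{n-1}$ for $n\geq2$. Theorem~\ref{t:sweep}, with
the same $c$, $R$, and $\delta$ and with $\eta=\sqrt\omega$, now yields
\[
\overline F\leq(1+\sqrt\omega)(1+2\lambda)\sigma
+K\sqrt\omega\,(\sigma+\overline F).
\]
If $\omega$ is small enough, the term in $\overline F$ on the right can be
absorbed on the left, and $\overline F\leq(1+K\sqrt\omega)\sigma$. We
conclude by multiplying by $L/(2m)$.
\end{proof}

\end{document}
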